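# Ridge approximation of radial Sobolev classes in $L_q$, $q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konovalov, Leviatan and Maiorov proved that sums of $n$ ridge functions approximate the Sobolev class $W_p^r(\mathbb B^d)$ and its radial subclass with the same order in $L_2$. We determine when this remains true in $L_q$, for $1\le q\le\max\{p,2\}$, $r>d(1/p-1/q)$ and $(d,q)\ne(2,1)$. The orders coincide if and only if $d=2$ or $q\ge\min\{p,2\}$. In the remaining cases, directions arranged by means of a Nikodym set gain a power of $\log n$ on the radial class. For $d=3$, $r\ge2$, $4/3\le q<\min\{p,2\}$, and directions that do not depend on the function, the exact radial order is $n^{-r/2}(\log n)^{-1/q+1/\min\{p,2\}}$. For $d=3$ and $5/3\le q<\min\{p,2\}$, even free directions gain at most a power of $\log n$.

*Keywords:* Ridge functions; Radial functions; Sobolev classes; Nikodym sets; Square functions

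## 1. Introduction and the main results

Let $d\ge2$, let $\mathbb B^d$ and $\mathbb S^{d-1}$ be the unit ball and sphere of $\mathbb R^d$, and let $\sigma$ be the normalized surface measure. For $r\in\mathbb N$ and $1\le p\le\infty$, the class $W_p^r$ consists of the real functions with $\sum_{|k|=r}\|D^kf\|_{L_p(\mathbb B^d)}\le1$. Its radial members form the class $W_p^{\circ,r}$.

For a finite set $\Theta\subset\mathbb S^{d-1}$, let $\mathcal R(\Theta)$ be the space of sums $\sum_{\theta\in\Theta}g_\theta(\theta\cdot x)$ with $g_\theta\in L_q(-1,1)$. Put $\mathcal R_n:=\bigcup_{|\Theta|\le n}\mathcal R(\Theta)$. We write $E(f,\mathcal R)_q$ for the distance from $f$ to $\mathcal R$ in $L_q(\mathbb B^d)$, and $E(W,\mathcal R)_q$ for its supremum over $f\in W$. We study

$$e_n:=E(W_p^{\circ,r},\mathcal R_n)_q,\qquad e_n^*:=\inf_{|\Theta|\le n}E(W_p^{\circ,r},\mathcal R(\Theta))_q .$$

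In $e_n^*$ one set of directions serves the whole class, so $e_n\le e_n^*$.

For the full class it is known that

$$E(W_p^r,\mathcal R_n)_q\asymp n^{-r/(d-1)},\qquad 1\le q\le p\le\infty. \tag{1.1}$$

This is due to Maiorov [12] for $p=q=2$ and to Gordon, Maiorov, Meyer and Reisner [7] for $q\ge2$. The general case appears in Maiorov [13], and Geuchen, Salanevich, Schavemaker and Voigtlaender [6] closed a gap in that proof.

The lower bounds for radial functions come from $L_2$ theory. Oskolkov [14], for $d=2$, and Konovalov, Leviatan and Maiorov [9], for all $d$, showed that on a radial function $N^{d-1}$ ridge functions perform in $L_2$ like polynomials of degree comparable to $N$. A recent application is in [18]. Polynomials of degree at most $N$ lie in a single space $\mathcal R(\Theta)$ with $|\Theta|=\binom{N+d-1}{d-1}$ (see [15]). Hence the polynomial estimate [10, Theorem 1] gives

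$$e_n\le E(W_p^r,\mathcal R_n)_q\lesssim n^{-\frac{r-d(1/p-1/q)_+}{d-1}},\qquad r>d(1/p-1/q). \tag{1.2}$$

By [10, Theorem 2 and Corollary 3], the three quantities in (1.2) have the same order if $q=2$ or $2<q\le p$. We know of no earlier determination of $e_n$ for $q<2$.

Below, $\lesssim$ and $\asymp$ involve constants depending only on $d,r,p,q$ and other fixed exponents, $n$ is sufficiently large, and $q'$ is the exponent conjugate to $q$. Our first result extends the theorem of [10] below $q=2$.

**Theorem 1.** *Let $1\le q\le2$, $1\le p\le\infty$ and $r>d(1/p-1/q)$. Assume either that $p\le q$, or that $d=2$ and $q>1$. Then*

$$e_n\asymp n^{-\frac{r-d(1/p-1/q)_+}{d-1}}.$$

The main result is that for $d\ge3$ the extension fails for every other pair $(p,q)$ with $q<2$. Put

$$\gamma_0:=\frac1q-\frac1{\min\{p,2\}}.$$

**Theorem 2.** *Let $d\ge3$ and $1\le q<\min\{p,2\}$. If $0<\gamma\le\gamma_0$ and $\gamma<r(1-q/2)/(d-1)$, then*

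$$e_n\le e_n^*\lesssim n^{-r/(d-1)}(\log n)^{-(d-2)\gamma}.$$

*In particular, $\gamma=\gamma_0$ is allowed when $r>(d-1)/q$.*

In three dimensions we also have lower bounds.

**Theorem 3.** *Let $d=3$ and $q<\min\{p,2\}$.*

*(a) If $q\ge4/3$ and $r\ge2$, then $e_n^*\asymp n^{-r/2}(\log n)^{-\gamma_0}$.*

*(b) If $q\ge5/3$ and $r\ge1$, then $e_n\gtrsim n^{-r/2}(\log n)^{-6}$.*

Theorems 1 and 2, combined with (1.1), (1.2) and [10], give the following classification.

**Corollary 4.** *Let $1\le q\le\max\{p,2\}$, $r>d(1/p-1/q)$ and $(d,q)\ne(2,1)$. Then*

$$E(W_p^{\circ,r},\mathcal R_n)_q\asymp E(W_p^r,\mathcal R_n)_q$$

*if and only if $d=2$ or $q\ge\min\{p,2\}$.*

We do not settle the case $d=2$, $q=1<p$, or the exact order of $e_n$ in the range of Theorem 2.

To prove Theorem 2, we thin out a grid of directions along one tangent vector in each small cap. The resulting error is not small in $L_2$, but each cap contributes to it only near a two-dimensional plane. These planes can be packed into a set of small measure. The use of such compression to separate $L_q$ from $L_2$ goes back to Fefferman [4].

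## 2. Auxiliary lemmas

The first lemma is a construction of Perron tree type; compare Keich [8]. Kakeya sets with the corresponding logarithmic decay in higher dimensions were constructed in [5] and [1], and [1] also treats truncated Nikodym sets. We need a spherical version with explicit dependence on the truncation.

**Lemma 5.** *Let $d\ge3$, $0<\varrho\le1/2$ and $0<\delta\le\varrho^2$. There are two-dimensional subspaces $\Pi_\theta\ni\theta$, $\theta\in\mathbb S^{d-1}$, and a closed set $Z=-Z\subset\mathbb S^{d-1}$ such that*

$$\sigma(Z)\lesssim\varrho^{-1}(\log\varrho/\log\delta)^{d-2},$$

*and $Z$ contains every unit vector $\omega$ that satisfies $\operatorname{dist}(\omega,\Pi_\theta)\le\delta$ and $\operatorname{dist}(\omega,\mathbb R\theta)\ge\varrho$ for some $\theta$.*

**Proof.** With a large constant $C_0$, put

$$S:=\lceil C_0/\varrho\rceil,\quad U:=\operatorname{arsinh}S,\quad J:=\lceil\tfrac14\log_2(1/\delta)\rceil,\quad \eta:=2U/J\asymp\log\varrho/\log\delta .$$

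If $\eta>1/2$, take $Z=\mathbb S^{d-1}$. Otherwise $\delta\le1/S$. Write points as $(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and set $u_j:=U-\eta\min\{j,J\}$ and $\ell_j(y):=y_1-y_2\sinh u_j$. Let $\mathcal F$ be the family of linear forms

$$S^{-1}\Big(ky_1+\sum_{j\ge1}\pm2^{-j}\ell_j(y)\Big),\qquad k\in\mathbb Z,\ |k|\le S.$$

Their norms are at most $3$. The sphere is covered by $O(S)$ rotated copies of

$$\Omega:=\{0\le y_2\le y_1/(2S),\ \max_i|z_i|\le y_1\}.$$

It therefore suffices to treat $\theta\in\Omega$ with a set of measure $O(\eta^{d-2})$.

For $\theta=(y,z)\in\Omega$ we have $y_1/2\le\ell_1(y)\le\ell_2(y)\le\cdots$. Choose $k$ with $|Sz_i-ky_1|\le y_1/2$, and then choose the signs greedily. The remainder after step $j$ is at most $2^{-j}\ell_j(y)$. Thus $z_i=\Lambda_i(y)$ for some $\Lambda_i\in\mathcal F$. Let $\Pi_\theta$ be the graph of $\Lambda=(\Lambda_1,\dots,\Lambda_{d-2})$.

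Now let $\omega=(y,z)$ be as in the statement. Then $|z_i-\Lambda_i(y)|\le4\delta$. If $|y_1|>S|y_2|$, both $\omega$ and $\theta$ would be within $O(1/S)$ of the line spanned by $((1,0),\Lambda(1,0))$. This is impossible for large $C_0$. Hence the segment $[0,\omega]$ lies in

$$\{(y,z):|y|\le1,\ |y_1|\le S|y_2|,\ \operatorname{dist}(z_i,\mathcal F(y))\le4\delta\text{ for all }i\}. \tag{2.1}$$

Fix such a $y\neq0$, write $y_1/y_2=\sinh u$, and choose $j\le J$ with $|u-u_j|\le\eta$. Since $|y_2|\cosh u\le1$, we have $|\ell_l(y)|\le e^{(l-j+1)\eta}-1$ for $l>j$. Therefore $\sum_{l>j}2^{-l}|\ell_l(y)|\lesssim2^{-j}\eta$. So $\mathcal F(y)$ is covered by $(2S+1)2^j$ intervals of length $O(2^{-j}\eta/S)$, and its $4\delta$-neighbourhood has measure $O(\eta+2^JS\delta)=O(\eta)$. The volume of (2.1) is thus $O(\eta^{d-2})$, as required. □

**Lemma 6.** *Let $d\ge3$, $1\le q<2$ and $\lambda^{-1/10}\le\varrho\le1/2$. There is a set $\Theta$ with $|\Theta|\lesssim\varrho\lambda^{d-1}$ such that every radial $f\in L_2(\mathbb R^d)$ with spectrum in $\{\lambda/16\le|\xi|\le\lambda\}$ satisfies*

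$$E(f,\mathcal R(\Theta))_q\lesssim\varrho^{-1/q}\Big(\frac{\log(1/\varrho)}{\log\lambda}\Big)^{(d-2)(1/q-1/2)}\|f\|_2 .$$

**Proof.** Apply Lemma 5 with $\delta=\lambda^{-1/5}$. Take a smooth partition of unity on the sphere, subordinate to boundedly overlapping caps of radius $\delta^2$, whose derivatives of order $j$ are $O(\delta^{-2j})$.

On a cap with centre $\theta_0$ use the chart $\theta(y)=y+\sqrt{1-|y|^2}\,\theta_0$, $y\in\theta_0^\perp$, with the first coordinate axis in $\Pi:=\Pi_{\theta_0}$. The corresponding piece of $\sigma$ has the form $w(y)\,dy$. Replace it by its Riemann sum on the lattice $(\pi/\lambda)(\varrho^{-1}\mathbb Z\times\mathbb Z^{d-2})$. Summing over the caps gives a measure $\mu=\sum_{\theta\in\Theta}c_\theta\delta_\theta$ with

$$|\Theta|\lesssim\varrho\lambda^{d-1},\qquad 0\le c_\theta\lesssim(\varrho\lambda^{d-1})^{-1}.$$

Every cap of radius $1/\lambda$ contains $O(1)$ nodes.

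We claim that $\widehat{\mu-\sigma}(\zeta)=O(\lambda^{-s})$ for every $s$, provided that $0<|\zeta|\le\lambda$ and $\zeta/|\zeta|\notin Z$. Write $\zeta=\zeta'+\zeta_0\theta_0$ with $\zeta'\perp\theta_0$. By Poisson summation, one cap contributes

$$\sum_{k\ne0}\int w(y)e^{-i\zeta_0\sqrt{1-|y|^2}}\,e^{i(k-\zeta')\cdot y}\,dy,\qquad k\in2\lambda(\varrho\mathbb Z\times\mathbb Z^{d-2}).$$

If $k\notin\Pi$, or if $|\zeta'|\le\varrho\lambda$, then $|k-\zeta'|\ge\varrho\lambda$. Otherwise $|\zeta'|>\varrho\lambda\ge\varrho|\zeta|$, and Lemma 5 gives

$$|k-\zeta'|\ge\operatorname{dist}(\zeta,\Pi)>\delta|\zeta|\ge\delta\varrho\lambda .$$

In all cases $|k-\zeta'|\ge\lambda^{7/10}$. The derivatives of order $j$ of $w(y)e^{-i\zeta_0\sqrt{1-|y|^2}}$ are $O(\lambda^{6j/10})$, so repeated integration by parts proves the claim.

In polar coordinates, Fourier inversion reads $f(x)=\int g(\theta\cdot x)\,d\sigma(\theta)$, where $\hat g(s)=c_d|s|^{d-1}\hat f(s,0,\dots,0)$. Thus $\|g\|_2^2\asymp\lambda^{d-1}\|f\|_2^2$. Put $R(x):=\sum c_\theta g(\theta\cdot x)$. By the claim, $|f-R|\lesssim\lambda^{-1}\|f\|_2$ on the part of $\mathbb B^d$ outside the cone over $Z$.

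Let $\chi$ be a Schwartz function with $|\chi|\ge1$ on $\mathbb B^d$ and with spectrum in $\mathbb B^d$. The spectrum of $\chi(x)g(\theta\cdot x)$ lies within distance $1$ of $\{s\theta:\lambda/16\le|s|\le\lambda\}$. These sets have bounded overlap for $\theta\in\Theta$, so

$$\|R\|_{L_2(\mathbb B^d)}^2\lesssim\sum c_\theta^2\|g\|_2^2\lesssim\varrho^{-1}\|f\|_2^2 .$$

By Hölder's inequality, the $L_q$ error on the cone is $O(\sigma(Z)^{1/q-1/2}\varrho^{-1/2}\|f\|_2)$. □

We turn to the tools for the lower bounds. With large integer constants $C_1,C_2$, put

$$K:=\lceil C_1n^{1/(d-1)}\rceil,\qquad M:=C_2K,\qquad I:=\mathbb Z\cap[M/4,M/2].$$

A quantity is *negligible* if it is $O(M^{-s})$ for every $s$. Fix a real smooth $\psi$ supported in $[2\pi,6\pi]$ such that the $2\pi$-periodization of $s^{d-1}\psi(s)^2$ equals $1$. Define radial functions $f_\nu$ by

$$\hat f_\nu(\xi):=M^{-(d+1)/2}\psi(|\xi|/M)\cos(\nu|\xi|/M),\qquad\nu\in I\cup\{0\}.$$

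They are orthogonal and $\|f_\nu\|_2^2\asymp1/M$. The norms are equal for $\nu\in I$.

For a real, even, bounded function $a$ on the sphere, let $T_a$ be the Fourier multiplier with symbol $a(\xi/|\xi|)$. Polar coordinates give

$$T_af_\nu(x)=M^{(d-1)/2}\int a(\theta)\,\phi(M\theta\cdot x-\nu)\,d\sigma(\theta), \tag{2.2}$$

where $\hat\phi(s)=c_d|s|^{d-1}\psi(|s|)$. For $\nu\in I$ and every $s>0$,

$$|f_\nu(x)|\lesssim(1+|M|x|-\nu|)^{-s}. \tag{2.3}$$

For $|x|\le1/10$ this follows from (2.2) with $a=1$. Elsewhere, write $\hat\sigma(\xi)=\sum_\pm e^{\pm i|\xi|}b_\pm(|\xi|)$ with symbols $b_\pm$ of order $-(d-1)/2$, and integrate by parts in the radial frequency. Consequently

$$\Big\|\sum_{\nu\in I}\epsilon_\nu f_\nu\Big\|_p\lesssim M^{-1/p}\|\epsilon\|_{\ell_p}. \tag{2.4}$$

By Bernstein's inequality, $cM^{-r}f/\|f\|_p\in W_p^{\circ,r}$ for every nonzero real combination $f$ of the $f_\nu$.

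Polynomials vanishing at the given directions already underlie the $L_2$ theory in [14,9]. We use them as follows.

**Lemma 7.** *Let $|\Theta|\le n$. There is a homogeneous polynomial $a$ of degree $2K$, with $0\le a\le1$ on the sphere and $\bar a:=\int a\,d\sigma\gtrsim1$, that has the following property. For radial Schwartz $f$, $R\in\mathcal R(\Theta)$, $\nu\in I\cup\{0\}$ and every $s$,*

$$\Big|\int_{\mathbb B^d}(f-R)\,T_af_\nu-\bar a\langle f,f_\nu\rangle\Big|\lesssim M^{-s}\big(\|f\|_{L_1(\mathbb R^d)}+\|f-R\|_{L_1(\mathbb B^d)}\big). \tag{2.5}$$

*In particular, if $f=\sum\epsilon_\nu f_\nu$ with $\epsilon_\nu\in\{0,\pm1\}$, then*

$$E(f,\mathcal R(\Theta))_q\gtrsim\frac{\|f\|_2^2}{\|T_af\|_{L_{q'}(\mathbb B^d)}+M^{-d}}. \tag{2.6}$$

**Proof.** The homogeneous polynomials $P$ of degree $K$ that vanish on $\Theta$ form a space of dimension $m\gtrsim K^{d-1}$. Let $Y$ be a maximal $1/(2K)$-separated subset of the sphere. Bernstein's inequality gives $\|P\|_\infty\le2\max_Y|P|$. An extreme point of the polytope $\{\max_Y|P|\le1\}$ in this space has $|P|=1$ at $m$ or more points of $Y$. It has $|P|\ge1/2$ on the disjoint caps of radius $1/(4K)$ about them. Take $a:=P^2/4$.

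Let $\kappa$ be a fixed smooth radial probability density supported in $\frac1{10}\mathbb B^d$, with $\hat\kappa\ge0$. Put $b(\xi):=\hat\kappa(\xi/K)$ and

$$\Psi:=\sum_{j=0}^K\binom{2K}{j}b^j(1-b)^{2K-j}.$$

Then $0\le\Psi\le1$. If $C_2$ is large, then $1-\Psi\le(4b)^K\le2^{-K}$ for $|\xi|\ge M$. By Newton's theorem on radial potentials, $(1-b)/|\xi|^2$ is the Fourier transform of an integrable function supported in $|x|\le1/(10K)$. Hence $\Psi/|\xi|^{2K}$ is the transform of a measure supported in $|x|\le1/5$.

Take a smooth radial cutoff $\chi$ equal to $1$ on $0.6\,\mathbb B^d$ and supported in $0.7\,\mathbb B^d$. Define $h$ by

$$\hat h:=a(\xi)|\xi|^{-2K}\Psi\,\widehat{\chi f_\nu}.$$

Then $h=a(D)\Phi$ with $\Phi\in C_c^\infty(\mathbb B^d)$. Since $a(D)R=0$ in the sense of distributions, $\int Rh=0$.

The transform of $(1-\chi)f_\nu$ has negligible $L_1$ norm. Indeed, (2.3) holds for derivatives up to powers of $M$, and $f_0(x)=M^{(d-1)/2}F(Mx)$ with a fixed Schwartz function $F$. So $\|h-T_af_\nu\|_\infty$ is negligible. Since $\langle f,T_af_\nu\rangle=\bar a\langle f,f_\nu\rangle$ for radial $f$, we obtain (2.5). Summation over $\nu$ and Hölder's inequality give (2.6). □

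Let $H_a(x):=(T_af_\nu(x))_{\nu\in I}$, where $|a|\le1$. Its Euclidean norm is negligible for $|x|\le1/10$. Fourier inversion for $\phi$ in (2.2), followed by Bessel's inequality in $\nu$, gives

$$|H_a(\rho\omega)|^2\lesssim M^{d-2}\int_{M/2}^{20M}|\widehat{a\sigma}(\xi\omega)|^2\,d\xi,\qquad\tfrac1{10}\le\rho\le1,\ |\omega|=1. \tag{2.7}$$

**Lemma 8.** *If $d=2$, $a$ is even, $|a|\le1$ and $2<s<\infty$, then $\int_{\mathbb B^2}|H_a|^s\le C_s$.*

**Proof.** Identify directions with angles. Take $\varphi\in C_c^\infty(-1,1)$ with integral zero and with $\hat\varphi\neq0$ on $[1/2,20]$. By Plancherel's theorem, the right side of (2.7) is $O(\int|D|^2dt)$, where

$$D(t):=M\int_{-\pi}^\pi a(\omega+\theta)\,\varphi(M(t-\cos\theta))\,d\theta .$$

We have $|D|\lesssim M^{1/2}$, and $D=0$ for $|t|>1+1/M$. So the range $1-t^2\le100/M$ contributes $O(1)$.

For $1\le2^j\le M^{1/2}$ put

$$\Lambda_j(y):=\sup_\kappa\Big|\int a(y+2^{j+2}u/M)\,\kappa(u)\,du\Big|,$$

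where $\kappa$ is supported in $[-1,1]$, $\int\kappa=0$ and $|\kappa'|\le1$. Wilson's theorem [19] on the intrinsic square function, in its dyadic form, states that $a\mapsto(\sum_j\Lambda_j^2)^{1/2}$ is bounded on $L_s(\mathbb R)$. Applied to a truncation of $a$, it bounds $\sum_j\Lambda_j^2$ in $L_{s/2}$ of the circle.

Let $t=\cos\alpha$, where $\sin\alpha\ge10M^{-1/2}$ and $2^{-j-1}<\sin\alpha\le2^{-j}$. Put $w:=1/(M\sin\alpha)$. On $(0,\pi)$ the kernel $M\sin\theta\,\varphi(M(t-\cos\theta))$ has integral zero, support in $|\theta-\alpha|\le2w$, and derivative $O(w^{-2})$. Inserting the factor $|\sin\theta|/\sin\alpha=1+O(w/\sin\alpha)$ in the definition of $D$, we get

$$|D(t)|\lesssim\frac{\Lambda_j(\omega+\alpha)+\Lambda_j(\omega-\alpha)}{\sin\alpha}+\frac1{M\sin^3\alpha}.$$

As $a$ is $\pi$-periodic, it follows that

$$\int|D|^2dt\lesssim1+\sum_j2^j\int_{|\alpha|\le2^{1-j}}\Lambda_j(\omega+\alpha)^2\,d\alpha .$$

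The integral of the last sum against a function $v(\omega)\ge0$ is $O(\int v^*\sum_j\Lambda_j^2)$, where $v^*$ is the Hardy–Littlewood maximal function. Duality completes the proof. □

The next three lemmas give the substitute for Lemma 8 when $d=3$. It is a relative of Carbery's square function estimate [3] and of the tomographic bounds in [2].

For $u$ on $\mathbb S^2$, let $A_\omega u(t)$ be the mean of $u$ over the circle $\theta\cdot\omega=t$, and set it equal to $0$ for $|t|\ge1$. For real $u$, Plancherel's theorem gives $\|A_\omega u\|_2^2\asymp\int_0^\infty|\widehat{u\sigma}(\xi\omega)|^2d\xi$ and

$$
\begin{aligned}
V[u](\omega)&:=M^2\iint_{|t-t'|\le1/M}|A_\omega u(t)-A_\omega u(t')|^2\,dt\,dt'\\
&\asymp\int_0^\infty|\widehat{u\sigma}(\xi\omega)|^2\min\{\xi^2/M,M\}\,d\xi .
\end{aligned}\tag{2.8}
$$

Let $u_k$ be the component of $u$ in the space $\mathcal H_k$ of spherical harmonics of degree $k$, and put $\|u\|_{H^{-1/2}}^2:=\sum(k+1)^{-1}\|u_k\|_2^2$. Let $L_\theta$ be the self-adjoint generator of rotations about $\theta$, and let $P_m^\theta$ be its spectral projection for the eigenvalue $m\in\mathbb Z$. Put

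$$N_\theta(u):=\log M\,\|P_0^\theta u\|_2^2+\sum_{m\ne0}|m|^{-1}\|P_m^\theta u\|_2^2 .$$

**Lemma 9.** *If $u,v$ are real bounded functions on $\mathbb S^2$ and $|v|\le1$, then*

$$\int\|A_\omega u\|_2^2\,V[v](\omega)\,d\sigma(\omega)\lesssim\int v(\theta)^2N_\theta(u)\,d\sigma(\theta)+M^{-9}\|u\|_\infty^2 .$$

**Proof.** Use the Fourier expressions above, with the variable $\xi$ for $u$ and $\xi'$ for $v$. Put $\lambda_0:=M^{20}$. We have

$$\int_0^{\xi'/\lambda_0}|\widehat{u\sigma}(\xi\omega)|^2d\xi\lesssim\|u\|_\infty^2\min\{1,\xi'/\lambda_0\}\le\|u\|_\infty^2(\xi'/\lambda_0)^{1/2},$$

and

$$\int_{\mathbb R^3}|\widehat{v\sigma}(x)|^2|x|^{-3/2}dx=c\iint \frac{v(\theta)v(\theta')}{|\theta-\theta'|^{3/2}}\,d\sigma\,d\sigma\lesssim1 .$$

So the region $\xi'>\lambda_0\xi$ contributes $O(M^{-9}\|u\|_\infty^2)$. In the other region, use $\min\{\xi'^2/M,M\}\le\xi'$ and substitute $\xi'=\lambda\xi$. This gives a constant times

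$$\int_0^{\lambda_0}\lambda\int_{\mathbb R^3}|\widehat{u\sigma}(x)\widehat{v\sigma}(\lambda x)|^2dx\,d\lambda=c\int_0^{\lambda_0}\iint\frac{|\Pi_\lambda\Psi|^2}{|z|}\,d\sigma\,d\sigma\,d\lambda . \tag{2.9}$$

Here $\Psi:=u(\theta)v(\theta')$ and $z:=\theta+\lambda\theta'$, and $\Pi_\lambda$ averages over simultaneous rotations of $\theta,\theta'$ about $z$. The identity is Plancherel's theorem, because $z$ has density $(8\pi\lambda|z|)^{-1}$ on its range and $\Pi_\lambda$ is the conditional expectation given $z$.

The range $|\lambda-1|\le1/\lambda_0$ contributes $O(\|u\|_\infty^2/\lambda_0)$. Elsewhere write $\Psi_m:=(P_m^{\theta'}u)(\theta)v(\theta')$, and split $\Psi=\Psi_0+\Psi_++\Psi_-$ according to the sign of $m$. Since $|z|\ge|\lambda-1|$, the term $\Psi_0$ contributes $O(\log M\,\|\Psi_0\|_2^2)$.

For $\Psi_+$, put $\mathbf n(\varphi):=(\sin\varphi,0,\cos\varphi)$ and write $(\theta,\theta')=(g\mathbf n(\beta),g\mathbf n(0))$ with $g\in SO(3)$. Fix $\beta$. Then $z=|z|\,g\mathbf n(\varphi)$, where

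$$\cot\varphi=\frac{\lambda+\cos\beta}{\sin\beta},\qquad|z|=\frac{\sin\beta}{\sin\varphi},\qquad\frac{d\lambda}{|z|}=\frac{|d\varphi|}{\sin\varphi}.$$

In the right regular representation on $L_2(SO(3))$, the operator $\Pi_\lambda$ projects onto the vectors fixed by rotations about $\mathbf n(\varphi)$. The $\Psi_m$ are the weight components for the axis $\mathbf n(0)$.

Identify an irreducible summand with $\mathcal H_j$, with its standard orthonormal basis $Y_j^m$. There $\|\Pi_\lambda Y\|^2=|Y(\mathbf n(\varphi))|^2/(2j+1)$. The associated Legendre functions satisfy the classical relation

$$\int_{-1}^1\frac{\mathrm P_j^m(x)\mathrm P_j^{m'}(x)}{1-x^2}\,dx=\frac{(j+m)!}{m\,(j-m)!}\,\delta_{mm'},\qquad 1\le m,m'\le j.$$

Hence, for $Y=\sum_{m>0}y_mY_j^m$,

$$\int_0^\pi\frac{|Y(\mathbf n(\varphi))|^2}{2j+1}\,\frac{d\varphi}{\sin\varphi}=\sum_{m>0}\frac{|y_m|^2}{m}.$$

Summing over the summands and integrating in $\beta$, we find that $\Psi_+$ contributes $O(\sum_{m>0}\|\Psi_m\|_2^2/m)$ to (2.9). The same argument applies to $\Psi_-$. □

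**Lemma 10.** *For a cap $Q\subset\mathbb S^2$ of radius $\varrho\le1/2$,*

$$\int_QN_\theta(u)\,d\sigma(\theta)\lesssim\varrho\log M\,\|u\|_{H^{-1/2}}^2+\varrho^2M^{-1}\|u\|_2^2 .$$

**Proof.** We may assume that $u\in\mathcal H_k$. The terms with $|m|>\min\{k/2,M\}$ contribute $O(\varrho^2((k+1)^{-1}+M^{-1})\|u\|_2^2)$. So it suffices to prove that, for $|m|\le k/2$, the operator $\Gamma:=\int_QP_m^\theta\,d\sigma$ has norm $O(\varrho/(k+1))$ on $\mathcal H_k$. This is trivial if $\varrho k<1$, so let $\varrho k\ge1$.

Let $e$ be a boundary point of $Q$, and let $Y\in\mathcal H_k$ be a unit eigenvector of $L_e$ with eigenvalue $\mu$. By Wigner's formula, $\|P_m^\theta Y\|^2=F(\theta\cdot e)$, where

$$F(x)=c(1-x)^\alpha(1+x)^\beta P_l^{(\alpha,\beta)}(x)^2,\qquad\int_{-1}^1F=\frac2{2k+1}.$$

Here $\alpha=|\mu-m|$, $\beta=|\mu+m|$ and $2l+\alpha+\beta=2k$. For $\alpha\ge1$, integrate the derivative of $(1+x)F(x)$ and use the orthogonality of the Jacobi polynomials. This gives $\int_{-1}^1F(x)(1-x)^{-1}dx=1/\alpha$.

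Enlarging $Q$ to the cap of radius $2\varrho$ about $e$ produces an operator that commutes with $L_e$. Therefore

$$\Gamma\le C\varrho^2(1+|X|)^{-1},\qquad X:=L_e-m. \tag{2.10}$$

On the other hand, $\Gamma$ commutes with $L_{e_0}$, where $e_0$ is the centre of $Q$. Now let $Y$ be a unit eigenvector of $L_{e_0}$ with eigenvalue $\mu$. By (2.10), its eigenvalue for $\Gamma$ is at most $C\varrho^2/\langle|X|Y,Y\rangle$.

We have $X=\cos\varrho\,L_{e_0}+\sin\varrho\,L_{e_1}-m$ for some $e_1\perp e_0$. Put $\Delta:=|\mu\cos\varrho-m|+\varrho k$. Considering $|\mu|\le3k/4$ and $|\mu|>3k/4$ separately, we get

$$\|XY\|^2=(\mu\cos\varrho-m)^2+\tfrac12(k^2+k-\mu^2)\sin^2\varrho\asymp\Delta^2 .$$

In the eigenbasis of $L_{e_0}$ the matrix of $X$ is tridiagonal, with off-diagonal entries $O(\varrho k)$. Hence $\|X^2Y\|\lesssim\Delta^2$. Hölder's inequality now gives $\langle|X|Y,Y\rangle\ge\|XY\|^3/\|X^2Y\|\gtrsim\varrho k$, so $\|\Gamma\|\lesssim\varrho/k$. □

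**Lemma 11.** *If $a$ is real and $|a|\le1$ on $\mathbb S^2$, then $\int V[a]^2d\sigma\lesssim\log M$.*

**Proof.** Let $\beta$ run over the dyadic numbers in $[10M^{-1/2},1]$. Let $V_\beta$ and $V_{\le\beta}$ be the parts of the double integral (2.8) for $V[a]$ on which $\beta^2/4<1-t^2\le\beta^2$ and $1-t^2\le\beta^2$, respectively. The part not covered by any $V_\beta$ is $O(1)$. Hence

$$V[a]^2\le C+2\sum_\beta V_\beta V_{\le\beta}. \tag{2.11}$$

Fix $\beta$, and cover the sphere by caps $Q$ of radius $\beta$ with $\beta$-separated centres $\omega_Q$. Take $O(1/\beta)$-Lipschitz cutoffs $0\le\chi_Q\le1$ that equal $1$ within distance $5\beta$ of $\pm\omega_Q$ and vanish beyond distance $10\beta$. On $Q$ we have $V_{\le\beta}\le V[\chi_Qa]$.

Split $a=a'+a''$, where $a':=\sum_{k\le M\beta}a_k$. For $\omega\in Q$, the contribution of $a''$ to $V_\beta$ is $O(M\|A_\omega(\chi_Qa'')\|_2^2)$. That of $a'$ is $O(M^{-1}\int|\partial_tA_\omega a'|^2dt)$, with the integral taken over $\beta^2/5\le1-t^2\le2\beta^2$. With $\nabla$ the spherical gradient,

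$$(1-t^2)\,\partial_tA_\omega a'=A_\omega(\omega\cdot\nabla a'),$$

$$\omega\cdot\nabla a'(\theta)=(\omega-\omega_Q)\cdot\nabla a'(\theta)+(\omega_Q-(\omega_Q\cdot\theta)\theta)\cdot\nabla a'(\theta).$$

Both vector coefficients on the right are $O(\beta)$ on $\operatorname{supp}\chi_Q$. Consequently

$$V_\beta(\omega)\lesssim M\sum_{l=1}^7\|A_\omega(\zeta_{Q,l}u^{(l)})\|_2^2,\qquad\omega\in Q. \tag{2.12}$$

Here $u^{(l)}$ is either $a''$ or a Cartesian component of $(M\beta)^{-1}\nabla a'$. The functions $\zeta_{Q,l}$ are independent of $\omega$, uniformly bounded, $O(1/\beta)$-Lipschitz, and supported in $\operatorname{supp}\chi_Q$.

The components of $\nabla a_k$ lie in $\mathcal H_{k-1}\oplus\mathcal H_{k+1}$, and $\|\nabla a_k\|_2^2=k(k+1)\|a_k\|_2^2$. Thus $\|u^{(l)}\|_2\lesssim1$, $\|u^{(l)}\|_\infty\lesssim M$, and

$$M\beta\,\|u^{(l)}\|_{H^{-1/2}}^2\lesssim\tau_\beta:=\sum_{k\ge1}\min\Big\{\frac k{M\beta},\frac{M\beta}k\Big\}\|a_k\|_2^2,\qquad\sum_\beta\tau_\beta\lesssim1 .$$

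We also have

$$\sum_Q\|\zeta_{Q,l}u\|_{H^{-1/2}}^2\lesssim\|u\|_{H^{-1/2}}^2. \tag{2.13}$$

To see this, use duality and the squared seminorm $\iint|w(\theta)-w(\theta')|^2|\theta-\theta'|^{-3}$ of $H^{1/2}$. By bounded overlap, it is enough that multiplication by each $\zeta=\zeta_{Q,l}$ be uniformly bounded on $H^{1/2}$. Now

$$\int\frac{|\zeta(\theta)-\zeta(\theta')|^2}{|\theta-\theta'|^3}\,d\sigma(\theta')\lesssim\beta^{-1}\big(1+\operatorname{dist}(\theta,\pm\omega_Q)/\beta\big)^{-3}.$$

The right side has bounded $L_2$ norm, so the embedding $H^{1/2}\subset L_4$ proves (2.13).

Apply Lemmas 9 and 10 to each term of (2.12), with $v=\chi_Qa$. Summing over the $O(M)$ caps by means of (2.13), we obtain

$$\int V_\beta V_{\le\beta}\,d\sigma\lesssim\tau_\beta\log M+\beta^2+M^{-5}.$$

Together with (2.11), this proves the lemma. □

The last lemma is a form of the restricted isometry estimate for random convolutions [11]. We include a proof by the entropy method of [17].

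**Lemma 12.** *Let $\phi_0:=\phi$, and let $\phi_1$ be its Schwartz primitive. There are signs $\epsilon_\nu$, $\nu\in I$, such that $G_l(t):=\sum_\nu\epsilon_\nu\phi_l(Mt-\nu)$, $l=0,1$, satisfy*

$$\Big|\iint G_l(\rho t)y(\rho)z(t)\,d\rho\,dt\Big|\lesssim\frac{\log^3M}{\sqrt M}\big(\|y\|_1\|z\|_2+\|y\|_2\|z\|_1\big)$$

*for all $y,z\in L_2[1/10,2]$.*

**Proof.** Choose the signs independently at random. In logarithmic variables the form becomes $\int G_l(e^u)(Y*Z)(u)\,du$, where $Y,Z$ have norms comparable to those of $y,z$. Replace $Y$ and $Z$ by their averages on $M^2$ equal intervals. This does not increase their norms. Since $|G_l'|\lesssim M$, it changes the form by $O(M^{-1}\|Y\|_1\|Z\|_1)$.

Let $\mathcal K_\kappa$ be the set of such step functions with $\|Y\|_2\le1$ and $\|Y\|_1\le\kappa$. On $\mathcal K_\kappa^2$ the form has subgaussian increments with parameter at most

$$CM^{-1/2}\|Y*Z-Y'*Z'\|_2\lesssim M^{-1/2}\big(\|\hat Y-\hat Y'\|_\infty+\|\hat Z-\hat Z'\|_\infty\big).$$

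The norm $\|\hat Y\|_\infty$ is dominated by the supremum of a trigonometric polynomial of degree $M^2$ whose coefficients are the integrals of $Y$ over the intervals. Hence Maurey's sampling argument [16] with $m$ atoms approximates $Y$ in this norm within $O(\kappa\sqrt{\log M/m})$. Combining this with the volumetric bound, the metric entropy of $\mathcal K_\kappa$ at scale $\kappa s$, $0<s\le1$, is

$$O\big(\min\{s^{-2}\log^2M,\ M^2\log(3/s)\}\big).$$

By Dudley's inequality, the expected supremum of the form on $\mathcal K_\kappa^2$ is $O(M^{-1/2}\kappa\log^2M)$. Step functions of unit $L_2$ norm satisfy $1/M\lesssim\|Y\|_1\lesssim1$, so only $O(\log M)$ dyadic values of $\kappa$ occur. Divide by $\kappa$ and sum over these values and over $l$. □

## 3. Proofs

**Proof of Theorem 1.** The upper bound is (1.2). If $p\le q\le2$, apply (2.6) to $f_0$. We have $\|f_0\|_p\asymp M^{(d-1)/2-d/p}$. The Hausdorff–Young inequality gives $\|T_af_0\|_{q'}\lesssim M^{d/q-(d+1)/2}$, uniformly in $\Theta$. Hence $e_n\gtrsim M^{-r+d/p-d/q}$, as required.

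Now let $d=2$ and $1<q<p$. For $\epsilon\in\{\pm1\}^I$ put $f_\epsilon:=\sum\epsilon_\nu f_\nu$, and let $D:=|I|\asymp M$. Use the normalized area measure on the disc. Suppose that $E(f_\epsilon,\mathcal R_n)_q<\eta\le1$ for all $\epsilon$. By (2.4), it suffices to show that $\eta\gtrsim1$.

Fix $\epsilon$, and choose $R\in\mathcal R_n$ such that $b:=f_\epsilon-R$ has $\|b\|_q\le\eta$. Let $a$ be the polynomial that Lemma 7 assigns to the directions of $R$. By (2.5), $\int bH_a$ differs negligibly from $t\epsilon$ for some $t\asymp1/M$.

Let $\mu$ be the uniform probability measure on $\mathbb B^2\times\{\pm1\}$. The function

$$w(x,s):=2(sb(x))_+/\eta+1-\|b\|_1/\eta$$

is a probability density with $\|w\|_{L_q(\mu)}\le3$, and $\eta\int sH_aw\,d\mu=\int bH_a$. By Lemma 8 and Hölder's inequality, $\int|H_a|^2w\,d\mu\lesssim1$.

Following Maurey [16], draw $z=((x_j,s_j))_{j\le J}$ independently from $w\mu$. With probability at least $1/2$,

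$$\Big|\frac\eta J\sum_js_jH_a(x_j)-\int bH_a\Big|\lesssim\frac\eta{\sqrt J}.$$

Let $\mathcal L(z)\subset\mathbb R^I$ be the space of all vectors $\sum_js_jH_{\tilde a}(x_j)$, where $\tilde a$ ranges over the homogeneous polynomials of degree $2K$. This space depends only on $z$, and its dimension is at most $2K+1\le D/8$. Take $J:=\lceil C\eta^2M\rceil$ with $C$ large. Then the set

$$\Omega_\epsilon:=\{z:\operatorname{dist}(\epsilon,\mathcal L(z))\le\sqrt D/2\}$$

has $(w\mu)^{\otimes J}$-measure at least $1/2$. Hölder's inequality gives

$$\mu^{\otimes J}(\Omega_\epsilon)\ge(2\cdot3^J)^{-q'}\qquad\text{for every }\epsilon. \tag{3.1}$$

Now fix $z$ and let $\epsilon$ be uniformly random. Let $P$ be the orthogonal projection onto $\mathcal L(z)$, and let $g$ be an independent standard Gaussian vector. Then

$$\mathbb E\,e^{|P\epsilon|^2/4}=\mathbb E\,e^{\epsilon\cdot Pg/\sqrt2}\le\mathbb E\,e^{|Pg|^2/4}\le2^{D/16}.$$

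The event $z\in\Omega_\epsilon$ forces $|P\epsilon|^2\ge3D/4$, so its probability is at most $e^{-D/8}$. By Fubini's theorem and (3.1), $(2\cdot3^J)^{-q'}\le e^{-D/8}$. Therefore $J\gtrsim M$, and $\eta\gtrsim1$. □

**Proof of Theorem 2.** By Hölder's inequality we may decrease $p$ so that $1/p=1/q-\gamma$. Then $q<p\le2$. Put $\vartheta:=\gamma/(1/q-1/2)\in(0,1]$. By hypothesis, there is $\tau>0$ with

$$\vartheta(d-1+\tau)/q<r. \tag{3.2}$$

Let $f\in W_p^{\circ,r}$. After subtraction of a polynomial of degree less than $r$, it extends to a function $F$ with bounded $W_p^r(\mathbb R^d)$ norm (see [10, Section 3]). Averaging over rotations, we may take $F$ radial.

For a large integer $N$, take a smooth radial dyadic decomposition $F=\sum_{j\ge0}F_j$. Here $F_0$ has spectrum in $|\xi|\le N$. For $j\ge1$, the function $F_j$ has spectrum in $\lambda_j/8\le|\xi|\le\lambda_j/2$, where $\lambda_j:=2^{j+1}N$, and $\|F_j\|_p\lesssim\lambda_j^{-r}$.

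By Bernstein's inequality, the Taylor polynomial of $F_0$ of degree $3N$ has exponentially small error on $\mathbb B^d$. Both it and the subtracted polynomial are represented using a fixed set of $O(N^{d-1})$ directions. Choose $j_0$ with $2^{j_0}\asymp\log^dN$. Discarding the terms with $j>j_0$ costs $O(N^{-r}\log^{-d}N)$.

For $1\le j\le j_0$, apply Lemma 6 with $\lambda=\lambda_j$ and $\varrho=2^{-j(d-1+\tau)}$, which is admissible for large $N$. It supplies sets $\Theta_j$, independent of $f$, with $|\Theta_j|\lesssim2^{-j\tau}N^{d-1}$. Denote by $\kappa_j$ the factor in front of the $L_2$ norm in that lemma.

Split $F_j/\|F_j\|_p$ into its parts of modulus greater than $t$ and at most $t$. The first part has $L_q$ norm at most $t^{1-p/q}$, and the second has $L_2$ norm at most $t^{1-p/2}$. Apply to both a smooth radial multiplier that equals $1$ on the spectrum of $F_j$ and is supported in $\lambda_j/16\le|\xi|\le\lambda_j$. This preserves their sum and, up to constants, these bounds. Lemma 6, applied to the second part, gives

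$$E(F_j,\mathcal R(\Theta_j))_q\lesssim\lambda_j^{-r}\inf_{t>0}\big(t^{1-p/q}+\kappa_jt^{1-p/2}\big)\lesssim\lambda_j^{-r}\kappa_j^\vartheta .$$

The sum of these errors is at most a constant times

$$N^{-r}(\log N)^{-(d-2)\gamma}\sum_{j\ge1}j^{(d-2)\gamma}\,2^{-j(r-\vartheta(d-1+\tau)/q)},$$

and the series converges by (3.2). We have used $O(N^{d-1})$ directions in all. It remains to take $N=\lfloor cn^{1/(d-1)}\rfloor$ with $c$ small. □

**Proof of Theorem 3.** (a) Since $r\ge2>2/q$, the upper bound follows from Theorem 2. For the lower bound, fix $\Theta$ with $|\Theta|\le n$ and take $a$ from Lemma 7. By (2.7), (2.8) and Lemma 11,

$$\int_{\mathbb B^3}|H_a|^4\lesssim\log M .$$

On $\mathbb S^2$ the variable $\theta\cdot\omega$ is uniformly distributed. So (2.2) gives $|T_af_\nu|\lesssim1$ for $\nu\in I$, and therefore $\sum_{\nu\in I}\|T_af_\nu\|_4^4\lesssim\sum_{\nu\in I}\|f_\nu\|_2^2\lesssim1$.

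Put $\mu:=1$ if $p\ge2$, and $\mu:=1/\log M$ if $p<2$. Let $\epsilon_\nu\in\{0,\pm1\}$, $\nu\in I$, be independent symmetric variables, each nonzero with probability $\mu$. For $f:=\sum\epsilon_\nu f_\nu$ we have

$$\mathbb E\|T_af\|_{L_4(\mathbb B^3)}^4\le3\mu^2\int_{\mathbb B^3}|H_a|^4+\mu\sum_\nu\|T_af_\nu\|_4^4\lesssim\mu^2\log M .$$

Hence some realization satisfies both $\|T_af\|_{L_4(\mathbb B^3)}^4\lesssim\mu^2\log M$ and $\sum|\epsilon_\nu|\asymp\mu M$. For this realization, $\|f\|_p\lesssim\mu^{1/p}$ and $\|T_af\|_2^2\le\|f\|_2^2\asymp\mu$. As $2<q'\le4$, Hölder's inequality gives

$$\|T_af\|_{L_{q'}(\mathbb B^3)}\lesssim\mu^{1/2}(\log M)^{1/q-1/2}.$$

By (2.6),

$$E(W_p^{\circ,r},\mathcal R(\Theta))_q\gtrsim M^{-r}\mu^{1/2-1/p}(\log M)^{1/2-1/q}=M^{-r}(\log M)^{-\gamma_0}.$$

(b) Let $f:=\sum\epsilon_\nu f_\nu$ with the signs of Lemma 12. By (2.4) and (2.6), it suffices to prove that $h:=T_af$ satisfies

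$$\int_{\mathbb B^3}|h|^{5/2}\lesssim\log^{14}M\qquad\text{for every even }a\text{ with }|a|\le1. \tag{3.3}$$

By (2.2), $|h|\lesssim M$. Fix a dyadic $L$ with $1\le L\lesssim M^{1/2}$. Partition the sphere into sets $Q$, each an antipodal pair of cells of diameter $O(1/L)$, so that every cap of radius $1/L$ meets $O(1)$ of them. Put $a_Q:=a1_Q$ and $h_Q:=T_{a_Q}f$. Then

$$h_Q(\rho\omega)=\frac M2\int G_0(\rho t)\,A_\omega a_Q(t)\,dt .$$

Write $A_\omega a_Q=z_0+z_1$, where $z_1$ is its mollification at scale $1/M$. Both terms are supported in a set of measure $O(1/L)$. By (2.8),

$$M\|z_0\|_2+\|z_1'\|_2\lesssim(MV[a_Q](\omega))^{1/2}.$$

Integrate the term with $z_1$ by parts and apply Lemma 12. The range $t<1/10$ is negligible when $\rho\le2$. We obtain

$$\Big|\int_{1/10}^2h_Q(\rho\omega)y(\rho)\,d\rho\Big|\le B_Q(\omega)\big(\|y\|_1+L^{-1/2}\|y\|_2\big),$$

where $B_Q:=C\log^3M\,V[a_Q]^{1/2}$. The choice $y=h_Q1_{\{|h_Q|>2B_Q\}}$ shows that this function of $\rho$ has $L_2$ norm at most $2B_QL^{-1/2}$.

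The sum $\sum_QV[a_Q]$ is the average of $V[\sum\pm a_Q]$ over all choices of signs. By Lemma 11, its $L_2$ norm is $O(\log^{1/2}M)$. Also, $h_Q$ is negligible for $|x|\le1/10$. Thus on $2\mathbb B^3$ we have

$$1+\sum_Q|h_Q|^2\lesssim U_1+U_2,\qquad\|U_1\|_2^2\lesssim\log^{13}M,\qquad\|U_2\|_1\lesssim L^{-1}\log^7M,$$

where $U_1:=1+\sum B_Q^2$ and $U_2$ collects the squares of the large values just estimated. Extend $U_1$ and $U_2$ by zero.

Cover $\mathbb B^3$ by lattice cubes $\Delta$ of side $L/M$. Let $\chi_\Delta$ be rescaled translates of a fixed real Schwartz function, with $\chi_\Delta\ge1$ on $\Delta$ and with spectrum in $|\xi|\le M/L$. Put $m_l(\Delta):=|\Delta|^{-1}\int U_l\chi_\Delta^2$. The spectra of the functions $h_Q\chi_\Delta$ have bounded overlap, and their tails outside $2\mathbb B^3$ are negligible. Plancherel's theorem and Nikol'skii's inequality therefore give

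$$\int|h\chi_\Delta|^2\lesssim|\Delta|(m_1+m_2),\qquad\sup_\Delta|h|^2\lesssim M^3\int|h\chi_\Delta|^2\lesssim L^3(m_1+m_2).$$

If $|h|>L^2$ somewhere on $\Delta$, then $m_1+m_2\gtrsim L$, and hence $m_1+m_2\lesssim m_1^2/L+m_2$. Summing over these cubes, we get

$$\int_{\mathbb B^3\cap\{|h|>L^2\}}|h|^2\lesssim L^{-1}\|U_1\|_2^2+\|U_2\|_1\lesssim L^{-1}\log^{13}M .$$

So each of the $O(\log M)$ level sets $L^2<|h|\le4L^2$ contributes $O(\log^{13}M)$ to the integral in (3.3). This proves (3.3), and with it the theorem. □
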